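\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A tournament proof of the vector-contraction inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maurer's vector-contraction inequality is proved by letting the sign vectors
play a knockout tournament, which reduces it to a separate comparison for each
summand. The proof is self-contained, gives the optimal constants for
Rademacher and normal variables, and needs only finite variance in place of
sub-gaussian tails.
\end{abstract}

\section{Introduction}

Many generalization bounds in learning theory are obtained from the Rademacher
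complexity of a loss class \cite{BM}, and a contraction inequality is the usual
way to remove the loss function from this quantity. For a class $\mathcal{F}$
of functions with values in $\ell_2$, a sample $(x_1,\dots,x_n)$ and
$L$-Lipschitz losses $h_i:\ell_2\to\mathbb{R}$, Maurer \cite{Maurer} proved
\begin{equation}
\E\sup_{f\in\mathcal{F}}\sum_i\epsilon_i h_i(f(x_i))
\le\sqrt2\,L\,\E\sup_{f\in\mathcal{F}}\sum_{i,k}\epsilon_{ik}f_k(x_i).
\label{eq:intro}
\end{equation}
Throughout, $\epsilon_i$ and $\epsilon_{ik}$ denote independent uniform signs.
He also showed that, with another constant, the $\epsilon_{ik}$ may be replaced
by independent copies of any nontrivial symmetric sub-gaussian variable.

The known proof exchanges the summands under the supremum one after another.
Its length has two sources: 1.~the one-variable inequality must be strengthened
by adding an arbitrary function under the supremum, and then carried by
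induction through a chain of mixed suprema, with new approximate maximizers at
every step, and 2.~the Khintchine inequality used in each step is derived from
sub-gaussian tail and moment estimates. These do not give $\sqrt2$, so that
Szarek's theorem \cite{Szarek} has to be quoted as well.

In this paper the first part is replaced by a direct construction. Each of the
$2^n$ sign vectors is given its maximizer for the left hand side of
(\ref{eq:intro}), once and for all. The sign vectors then play a knockout
tournament, in which round $i$ is scored by the $i$-th summand of the right hand
side. All matches are fair, so the champion is a Rademacher sequence. The
champion has also won in every round, and for this reason each summand on the
right, evaluated at the champion's maximizer, is on average at least as large as
the corresponding summand on the left. No auxiliary function or intermediate
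supremum occurs. The second part is replaced by a few lines taken from the
literature, which give the general case and the constant $\sqrt2$ together. The
only inequalities quoted in the whole proof are those of Jensen and
Cauchy--Schwarz.

\bigskip

The scalar contraction inequality can be found in Ledoux and Talagrand
\cite{LT}, Theorem 4.12. Meir and Zhang \cite{MZ} gave the short inductive proof
which Maurer extended to vectors, and Zatarain-Vera \cite{ZV} adapted the same
induction to $p$-stable variables. These are the closest earlier works, and
their comparison of two points reappears below as the analysis of a single
match. The tournament is, to our knowledge, new. Our proof of Szarek's
inequality is not new. Lata\l a and Oleszkiewicz \cite{LO} gave a short proof by
Fourier analysis on the cube, and Tang and Tkocz \cite{TT}, Sections 5.1 and
5.2, recently gave an elementary one through the third moment, using an identity
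from \cite{BMNO}. We reproduce the argument of Tang and Tkocz, written with an
exchangeable pair as in Stein's method. The passage from signs to other
symmetric variables by Jensen's inequality is standard (see \cite{LT},
Section 4.2).

\section{The vector-contraction inequality}

We write $\Vert\cdot\Vert$ for the norm of $\ell_2$ and $v_k$ for the $k$-th
coordinate of $v\in\ell_2$. A real random variable $X$ is \textit{symmetric} if
it has the same law as $-X$, and \textit{nontrivial} if it is not almost surely
zero.

Suppose that $X$ is symmetric with $\E X^2<\infty$, and that $X_1,X_2,\dots$ are
independent copies of $X$. For $v\in\ell_2$ the series $\sum_k v_kX_k$ has
orthogonal terms and therefore converges in $L_2$. Its sum is symmetric, has
mean zero, and as an element of $L_2$ depends linearly and continuously on $v$.

\begin{theorem}
\label{thm:main}
Let $X$ be nontrivial and symmetric with $\E X^2<\infty$, and put
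$C=\sqrt2/\E|X|$. Let $\mathcal{S}$ be a nonempty countable set, and let
$\psi_i:\mathcal{S}\to\mathbb{R}$ and $\phi_i:\mathcal{S}\to\ell_2$,
$1\le i\le n$, satisfy
\begin{equation*}
\psi_i(s)-\psi_i(t)\le\Vert\phi_i(s)-\phi_i(t)\Vert
\quad\text{for all }s,t\in\mathcal{S}.
\end{equation*}
Then, with independent copies $X_{ik}$ of $X$,
\begin{equation}
\E\sup_{s\in\mathcal{S}}\sum_i\epsilon_i\psi_i(s)
\le C\,\E\sup_{s\in\mathcal{S}}\sum_{i,k}X_{ik}\phi_i(s)_k .
\label{eq:main}
\end{equation}
In particular $C=\sqrt2$ for a Rademacher variable. For a standard normal
variable (\ref{eq:main}) also holds with $C=\sqrt{\pi/2}$.
\end{theorem}

Both suprema are measurable and bounded below by an integrable variable, so both
expectations exist, possibly with the value $+\infty$. Sub-gaussian variables
have finite variance, so Theorem \ref{thm:main} contains the main theorem of
\cite{Maurer} (Theorem 3 in the arXiv version), including both of its explicit
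constants. The choice $\mathcal{S}=\mathcal{F}$, $\psi_i(f)=h_i(f(x_i))$ and
$\phi_i(f)=Lf(x_i)$ gives the form used in learning theory.

\begin{corollary}
Inequality (\ref{eq:intro}) holds for every nonempty countable class
$\mathcal{F}$ of $\ell_2$-valued functions and all $L$-Lipschitz functions
$h_i:\ell_2\to\mathbb{R}$.
\end{corollary}

For applications to multi-class learning, clustering and learning-to-learn we
refer to \cite{Maurer}.

\section{Proof of the contraction inequality}

We first prove the Khintchine inequality which fixes the constant.

\begin{proposition}
\label{prop:khintchine}
With $X$ and $C$ as in Theorem \ref{thm:main}, every $v\in\ell_2$ satisfies
\begin{equation*}
\Vert v\Vert\le C\,\E\Big|\sum_k v_kX_k\Big| .
\end{equation*}
\end{proposition}

\begin{proof}
By continuity and homogeneity we may assume that $v$ is a finitely supported
unit vector. If $X$ is standard normal, then so is $\sum_kv_kX_k$, and there is
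equality with $C=\sqrt{\pi/2}$.

For the general constant we use the inequality
\begin{equation*}
(a-b)(a|a|-b|b|)\le(a-b)^2(|a|+|b|),\qquad a,b\in\mathbb{R}.
\end{equation*}
It is an identity if $ab\ge0$, and otherwise reduces to
$a^2+b^2\le(|a|+|b|)^2$. Let $R=\sum_kv_k\epsilon_k$ and
$R_k=R-2v_k\epsilon_k$. Reversing the sign of $\epsilon_k$ interchanges $R$ and
$R_k$, so
\begin{equation*}
\E\big[v_k\epsilon_kR|R|\big]
=\tfrac14\,\E\big[(R-R_k)(R|R|-R_k|R_k|)\big]\le2v_k^2\,\E|R| .
\end{equation*}
Summing over $k$ gives $\E|R|^3\le2\,\E|R|$, and by Cauchy--Schwarz
\begin{equation*}
1=(\E R^2)^2\le\E|R|\;\E|R|^3\le2\,(\E|R|)^2 .
\end{equation*}
Finally, take the signs independent of the $X_k$. Then $(X_k)$ has the same law
as $(\epsilon_k|X_k|)$, and Jensen's inequality in the variables $|X_k|$ gives
$\E|\sum_kv_kX_k|\ge\E|X|\;\E|R|\ge\E|X|/\sqrt2$.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \ref{thm:main}]
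Put $Z_i(s)=C\sum_kX_{ik}\phi_i(s)_k$. The processes $Z_1,\dots,Z_n$ are
independent and centered, their increments $Z_i(s)-Z_i(t)$ are symmetric, and by
Proposition \ref{prop:khintchine}
\begin{equation}
\E\max\{Z_i(s),Z_i(t)\}=\tfrac12\,\E|Z_i(s)-Z_i(t)|
\ge\tfrac12\big(\psi_i(s)-\psi_i(t)\big).
\label{eq:match}
\end{equation}

Assign an arbitrary point $s_\sigma\in\mathcal{S}$ to each
$\sigma\in\{-1,1\}^n$, and let the $2^n$ sign vectors play a knockout tournament
of $n$ rounds. Before round $i$ there is one survivor for each value of
$(\sigma_i,\dots,\sigma_n)$, and in round $i$ the two survivors with the same
value of $(\sigma_{i+1},\dots,\sigma_n)$ meet. Player $\sigma$ scores
$Z_i(s_\sigma)$, the higher score wins, and a tie is decided by an independent
fair coin. Let $w$ be the champion.

Since $Z_i$ has symmetric increments and is independent of the earlier rounds,
each match is fair, conditionally on those rounds. So, given all scores and
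results of the first $i$ rounds, every survivor becomes champion with
probability $2^{i-n}$. For $i=0$ this says that $w$ has the law of
$(\epsilon_1,\dots,\epsilon_n)$. For $i\ge1$ it gives
\begin{equation}
\E\big[Z_i(s_w)-w_i\psi_i(s_w)\big]
=2^{i-n}\,\E\sum_{\sigma\text{ wins in round }i}
\big[Z_i(s_\sigma)-\sigma_i\psi_i(s_\sigma)\big]\ge0 .
\label{eq:termwise}
\end{equation}
To see the inequality, condition on the first $i-1$ rounds, which fixes the
pairings of round $i$. In any one match, let $s$ be the point of the player with
$\sigma_i=1$ and $t$ that of the player with $\sigma_i=-1$. The winner's score
is $\max\{Z_i(s),Z_i(t)\}$, and the winner's value of $\sigma_i\psi_i(s_\sigma)$
is $\psi_i(s)$ or $-\psi_i(t)$ with equal probability. By (\ref{eq:match}) the
expected contribution of the match is nonnegative.

Summing (\ref{eq:termwise}) over $i$ we obtain
\begin{equation*}
2^{-n}\sum_\sigma\sum_i\sigma_i\psi_i(s_\sigma)
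=\E\sum_iw_i\psi_i(s_w)\le\E\sum_iZ_i(s_w)
\le\E\sup_{s\in\mathcal{S}}\sum_iZ_i(s).
\end{equation*}
Taking the supremum over each $s_\sigma$ on the left gives (\ref{eq:main}).
\end{proof}

\bigskip

Matches in the same round need not be independent, and the proof does not
require this. It uses only the properties of the $Z_i$ listed in its first
paragraph. With $Z_i(f)=L\epsilon_if(x_i)$, for instance, the same tournament
proves the scalar contraction inequality with its sharp constant $L$.

\section{A negative result}

No proof of Theorem \ref{thm:main} can avoid the content of Proposition
\ref{prop:khintchine}, because the proposition is a special case of the theorem.
Given $v\in\ell_2$, take $n=1$, $\mathcal{S}=\{-1,1\}$, $\phi_1(s)=sv$ and
$\psi_1(s)=s\Vert v\Vert$. Then (\ref{eq:main}) reads
\begin{equation*}
\Vert v\Vert\le C\,\E\Big|\sum_kv_kX_k\Big| .
\end{equation*}
The same example limits any improvement of the constants. The vector
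$v=(1,0,0,\dots)$ forces $C\ge1/\E|X|$. Thus the general constant in Theorem
\ref{thm:main} is within a factor $\sqrt2$ of the best one for every $X$, and
$\sqrt{\pi/2}$ is optimal in the normal case. In the Rademacher case the vector
$v=(1,1,0,\dots)$ forces $C\ge\sqrt2$.

\end{document}
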